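# Minimax Rates for Realizable Transductive Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transductive classifier receives $m$ labeled and $u\ge m$ unlabeled points, and must label all of the latter. For a realizable VC class its minimax risk has order $1/m$, whether or not it looks at the unlabeled points. What changes if it must label only $k$ test points of its own choice? Put $v=u/\lceil k/m\rceil$. We show that the minimax risk over classes of dual VC dimension $D$ has order $\min\{1/m,\,v^{-1/D}\}$. Over classes of VC dimension $d$, the risk decays as a power of $v$, with exponent $1/3$ for $d=2$ and $(1+o(1))2^{-(d+1)}$ as $d\to\infty$. Three conclusions follow. First, unlabeled data help by an unbounded factor, because every rule that ranks test points by a supervised confidence score has worst-case risk $\Omega(1/m)$. Second, the test set needed for any gain can be doubly exponential in $d$. Third, a family of subsets of an $n$-set can have $n^{(1-o(1))2^{d+1}}$ members without $d+1$ of them forming a full Venn diagram, which is asymptotically the best possible exponent.

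## 1. Introduction

In *transductive classification* (Vapnik, 1998), a population is split at random into $m$ training points, whose labels are revealed, and $u$ test points, whose labels must be predicted. Tolstikhin and Lopez-Paz (2016) asked whether this is easier than induction, and found that it is not. For a realizable class of VC dimension $d$, the minimax risk has order $d/m$, and a learner that ignores the test inputs attains it.

Often only a few predictions are needed. A laboratory with a large library of compounds, for example, may act on only the $k$ predictions it trusts most. Vapnik (2006) proposed such *selection* problems as a form of inference simpler than transduction. They can be solved inductively, by learning a confidence score from the training set and keeping the $k$ test points that score highest. They can also be solved transductively, by examining the test set as a whole.

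This paper asks whether selection is easier than classification in the minimax sense, and whether the two ways of solving it differ. Both answers are positive. The transductive risk tends to zero as the test set grows, even with two labeled points, while the inductive risk stays of order $1/m$. The speed of decay depends on the dual class. To express it through the VC dimension, we determine the asymptotic exponent in an extremal problem on Venn diagrams.

Section 2 defines the problem and reviews earlier work. Section 3 states the bounds, which Table 1 summarizes. Section 4 derives their consequences, and Section 5 describes what remains open. The appendices contain the proofs.

| Worst case over classes with | Transductive upper bound | Transductive lower bound | Supervised |
|---|---|---|---|
| dual VC dimension $D\ge2$ | $O(\Lambda_D)$ | $\Omega(\Lambda_D)$ | $\Theta(1/m)$ |
| VC dimension $2$ | $O(\Lambda_3)$ | $\Omega(\Lambda_3^{1+\eta})$ for every $\eta>0$ | $\Theta(1/m)$ |
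| large VC dimension $d$ | $O(\Lambda_{Q-1})$ | $\Omega\big((m\,v^{1/Q})^{-1-\eta_d}\big)$ | $\Theta(1/m)$ |

*Table 1: Minimax risk of selection. Here $\Lambda_a=\min\{1/m,v^{-1/a}\}$, $Q=2^{d+1}$ and $\eta_d\to0$. Constants depend only on the dimension and on $\eta$.*

## 2. Formal problem definition and assumptions

We work in Vapnik's first setting, called TLSI by Tolstikhin and Lopez-Paz. Let $\mathcal H$ be a set of classifiers $\mathcal X\to\{0,1\}$. The population consists of $N=m+u$ inputs $x_1,\dots,x_N$, not necessarily distinct, labeled by some $h^\star\in\mathcal H$. The set $S$ of training indices is a uniformly random $m$-subset of $[N]$.

A *selector* outputs $k$ test indices and a label for each. Its loss is the fraction of these $k$ labels that are wrong. We compare two kinds of selectors, both possibly randomized.

- A *transductive* selector sees all $N$ inputs, the set $S$, and the training labels.
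- A *supervised* selector sees only the training examples. It outputs a classifier and a score $\mathcal X\to\mathbb R$. The classifier is applied to the $k$ test points of highest score, with ties broken uniformly at random.

The minimax risk of transductive selection is
$$\mathcal M_{m,u,k}(\mathcal H):=\inf_{\text{selector}}\ \sup_{x_1,\dots,x_N,\ h^\star}\ \mathbb E[\text{loss}].$$
We write $\mathcal M^{\rm SL}_{m,u,k}(\mathcal H)$ for the same quantity over supervised selectors. The case $k=u$ is ordinary transductive classification. Vapnik's formulation asks for $k$ points of one prescribed class. We allow both labels, which avoids assumptions on class proportions.

Our bounds involve the *effective pool size* $v$ and the rates $\Lambda_a$:
$$v:=\frac{u}{\lceil k/m\rceil},\qquad \Lambda_a:=\min\Big\{\frac1m,\ v^{-1/a}\Big\}.$$
The *dual shatter function* $\pi^*(n)$ is the largest number of distinct vectors $(h_1(x),\dots,h_n(x))$, $x\in\mathcal X$, over all $h_1,\dots,h_n\in\mathcal H$. The *dual VC dimension* is the largest $n$ with $\pi^*(n)=2^n$.

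**Assumptions.** Throughout, labels are realizable, $2\le m\le u$, and $1\le k\le u$. Predictions need not agree with a member of $\mathcal H$. We place no limit on computation.

### 2.1 Prior art

For $k=u$, Tolstikhin and Lopez-Paz (2016) prove the lower bound $(d-1)/(16m)$ when $m\ge\max\{9,d-1\}$. The one-inclusion predictor of Haussler, Littlestone and Warmuth (1994) matches it up to a constant. Yang (2026) gives recent high-probability bounds for empirical risk minimization. In binary classification, unlabeled data are known to help for particular marginals (Golovnev et al., 2019) and for restricted families of distributions (Göpfert et al., 2019).

Liu et al. (2015) give algorithms for transductive top-$k$ selection. El-Yaniv and Wiener (2010) study the trade-off between risk and coverage for inductive learners, and Balsubramani and Freund (2015) study abstention for transductive ensembles. We know of no minimax rates for selection.

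Our upper bound adapts the short-edge argument of Chazelle and Welzl (1989), combined with the packing lemma of Haussler (1995). Our transductive lower bounds use an average-case form of cover-free families (Erdős, Frankl and Füredi, 1985). The supervised lower bound plants points on a random line, as Feldman (2017) did for statistical queries. Earlier work on Venn diagrams is discussed in Section 4.3.

## 3. Main results

### 3.1 Minimax upper bounds

**Theorem 1.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Then*
$$\mathcal M_{m,u,k}(\mathcal H)\le\mathcal M^{\rm SL}_{m,u,k}(\mathcal H)\le \frac d{m+1}.$$
*Moreover, $\mathcal M_{m,u,k}(\mathcal H)\le C\Lambda_D$, with $C$ depending only on $D$, in each of the following cases:*

1. *$\mathcal H$ has dual VC dimension at most $D$, where $D\ge1$;*
2. *$D=2^{d+1}-1$;*
3. *$d=2$ and $D=3$.*

**Proof sketch.** By the minimax theorem, we may assume that $h^\star$ has a known prior. Define the distance between two inputs as the probability that their labels differ. Select the $k$ test points closest to the training set, and copy the labels of their nearest training points. A packing bound shows that these distances are small. Appendix A gives the full proof. ∎

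For example, halfspaces in $\mathbb R^D$ have dual VC dimension $D$, so their selection risk is $O(\Lambda_D)$.

### 3.2 Minimax lower bounds

We describe the hard classes through their duals. A family $\mathcal F$ of subsets of a finite set $Y$ defines a class with input space $\mathcal F$ and classifiers
$$h_y(A)=\mathbb 1\{y\in A\},\qquad y\in Y.$$
The *direct sum* of such classes lives on the disjoint union of their input spaces. Each classifier is zero outside its own component.

The *inner cells* of sets $A_0,\dots,A_d$ are the sets $\bigcap_{i\in\sigma}A_i\setminus\bigcup_{i\notin\sigma}A_i$, for nonempty $\sigma\subseteq\{0,\dots,d\}$. Call $\mathcal F$ *$d$-free* if any $d+1$ of its members have an empty inner cell. A direct sum of $d$-free families has VC dimension at most $d$, because a shattered set must lie in one component. We use two such sums.

- $\mathcal H_d$ is the direct sum of all $d$-free families on $[n]$, over all $n$.
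- $\mathcal P_D$ is the direct sum, over prime powers $q$, of the classes of hyperplanes in $D$-dimensional projective space over $\mathbb F_q$. Here a point is identified with the set of hyperplanes through it.

If $D+1$ points lie on a hyperplane, one of them is in the span of the others, so no hyperplane contains exactly those others. The components of $\mathcal P_D$ are therefore $D$-free. By projective duality, $\mathcal P_D$ also has dual VC dimension at most $D$.

The first lower bound shows that Statement 1 of Theorem 1 is tight for all $m$, $u$ and $k$.

**Theorem 2.** *For every $D\ge1$, we have $\mathcal M_{m,u,k}(\mathcal P_D)\ge\Lambda_D/88$.*

**Proof.** See Appendix B.2. ∎

Selection can be much harder when only the VC dimension is bounded.

**Theorem 3.** *Let $Q=2^{d+1}$.*

1. *For all large $d$ there are $c_d>0$ and $\eta_d=O(\log\log d/\log d)$ such that*
$$\mathcal M_{m,u,k}(\mathcal H_d)\ge c_d\,\big(m\,v^{1/Q}\big)^{-1-\eta_d}.$$
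2. *Let $d\ge2$ and $a<\frac{(d-1)2^d+1}{d+1}$. If $m\ge m_0(a,d)$ and $v\le m^a$, then*
$$\mathcal M_{m,u,k}(\mathcal H_d)\ge\frac1{64m}.$$
3. *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that $\mathcal M_{m,u,k}(\mathcal H_2)\ge c_\eta\Lambda_3^{1+\eta}$.*

**Proof sketch.** The full proof is in Appendix B.

*Step 1, reduction to a covering property.* Take $h^\star=h_y$ for a uniform $y$, and let all inputs be small sets. The training labels are then usually all zero. A test point remains uncertain unless its set is nearly covered by the training sets.

*Step 2, large families without Venn diagrams.* We need a large $d$-free family in which $m$ random members cover no other. Statement 1 uses the cliques of a random hypergraph, Statement 2 uses independent random sets, and Statement 3 uses a construction of Alon and Shapira (2006). ∎

## 4. Consequences of main results

### 4.1 Unlabeled data help in general transductive selection

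A supervised selector also has more candidates to choose from as $u$ grows. In the worst case it gains nothing from them.

**Theorem 4.** *Let $\mathcal H=\mathcal P_D$ with $D\ge2$, or $\mathcal H=\mathcal H_d$ with $d\ge2$. For all $m,u,k$,*
$$\mathcal M^{\rm SL}_{m,u,k}(\mathcal H)\ge\frac1{16m}.$$

**Proof.** See Appendix C. ∎

For lines in finite planes and $k\le m$, the supervised risk is thus $\Theta(1/m)$, while the transductive risk is $\Theta(\min\{1/m,1/\sqrt u\})$. Their ratio is unbounded. Both are worst-case risks over all realizable populations, with no assumption linking the inputs to the labels.

### 4.2 The required test set can be doubly exponential in the VC dimension

By Theorem 3(2), for large $m$ a test set of size $m^{(1-o(1))2^d}$ does not suffice to label even one point with error $o(1/m)$. For fixed $m$ and $k$, Theorems 1 and 3 determine asymptotically the exponent of the test size needed to reach a given error.

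**Corollary 5.** *Fix $m$, $k$ and a large $d$. Let $u(\epsilon)$ be the least $u$ with $\mathcal M_{m,u,k}(\mathcal H_d)\le\epsilon$. There are $c,C>0$, depending on $m,k,d$, such that for all $\epsilon\in(0,1)$,*
$$c\,\epsilon^{-2^{d+1}/(1+\eta_d)}\ \le\ u(\epsilon)\ \le\ C\,\epsilon^{-(2^{d+1}-1)}.$$
*For $d=2$, we have $u(\epsilon)=\epsilon^{-3+o(1)}$.*

**Proof.** Here $v$ is a fixed multiple of $u$. Solve the bounds of Theorems 1 and 3 for $u$. ∎

### 4.3 Assouad's bound is asymptotically tight for dual shatter functions

Sets form a *full Venn diagram* if all their inner cells and the complement of their union are nonempty. How large can a family of subsets of $[n]$ be if no $d+1$ members form one? Equivalently, how large can $\pi^*(n)$ be in VC dimension $d$?

Assouad's bound and Sauer's lemma give $O(n^{2^{d+1}-1})$. The sets with fewer than $2^d$ elements give $\Omega(n^{2^d-1})$, which is the best construction we know of in the literature. For $d=2$, Keevash, Leader, Long and Wagner (2019) proved that this construction has the optimal order, improving a bound of Gupta, Lee and Li (2019). For large $d$, it is the upper exponent that is asymptotically correct.

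**Theorem 6.** *For all large $d$ there are an integer $t$, a real $D$ and $c>0$ with*
$$\Big(1-O\Big(\frac{\log\log d}{\log d}\Big)\Big)2^{d+1}\le D\le t\le2^{d+1},$$
*such that for all large $n$ some $d$-free family of $t$-subsets of $[n]$ has at least $cn^D$ members.*

**Proof sketch.** Take the $t$-cliques of a random $j$-uniform hypergraph, with $j\approx\log_2d$. A Venn diagram of cliques forces a dense subhypergraph on $2^{d+1}-1$ vertices. We choose the edge probability just small enough to exclude it. A clique on slightly fewer vertices has far fewer edges, so such cliques remain abundant. Appendix D gives the full proof. ∎

## 5. Conclusion

Transduction and induction have the same minimax rate for realizable classification, but different rates for selection. We determined the transductive rate up to constants in terms of the dual VC dimension. In terms of the VC dimension, we determined its exponent in $v$ exactly for $d=2$ and asymptotically for large $d$.

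Two questions remain. First, what is the exact rate for a given $d\ge3$? Our bounds place the end of the $1/m$ regime between $v=m^{(1-o(1))2^d}$ and $v=m^{2^{d+1}-1}$, and they do not match near that range. Second, what are the rates when training and test points are drawn iid from an unknown distribution?

## References

- N. Alon and A. Shapira. On an extremal hypergraph problem of Brown, Erdős and Sós. *Combinatorica* 26, 2006.
- P. Assouad. Densité et dimension. *Ann. Inst. Fourier* 33, 1983.
- A. Balsubramani and Y. Freund. PAC-Bayes with minimax for confidence-rated transduction. arXiv:1501.03838, 2015.
- B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.
- R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR* 11, 2010.
- P. Erdős, P. Frankl and Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.* 51, 1985.
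- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- A. Golovnev, D. Pál and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515, 2019.
- C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. When can unlabeled data improve the learning rate? arXiv:1905.11866, 2019.
- A. Gupta, E. Lee and J. Li. The number of minimum $k$-cuts: improving the Karger–Stein bound. *STOC*, 2019.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.* 115, 1994.
- P. Keevash, I. Leader, J. Long and A. Z. Wagner. The extremal number of Venn diagrams. arXiv preprint, 2019.
- L.-P. Liu, T. Dietterich, N. Li and Z.-H. Zhou. Transductive optimization of top $k$ precision. arXiv:1510.05976, 2015.
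- J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
- I. Tolstikhin and D. Lopez-Paz. Minimax lower bounds for realizable transductive classification. arXiv:1602.03027, 2016.
- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
- V. Vapnik. Transductive inference and semi-supervised learning. In *Semi-Supervised Learning*, MIT Press, 2006.
- Y. Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.

## Appendix A. Proof of the upper bounds

We prove Theorem 1. The cited Facts are stated in Appendix E.

**The supervised bound.** Use a constant score and the classifier of Fact 1. The training set and a random selected point together form a uniform $(m+1)$-subset of the population, with a uniformly chosen point held out. The risk is therefore at most $d/(m+1)$. A transductive selector can simulate any supervised one.

In each of the three cases of the theorem, Facts 2 and 3 show that Fact 4 applies with exponent $D$. Let $A$ be its constant. In each case $d$ is also bounded in terms of $D$; in the first this is Fact 2 applied to the dual class. It thus suffices to prove
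$$\mathcal M_{m,u,k}(\mathcal H)\le8e(A+d)\,v^{-1/D}.\tag{1}$$
If $v<8em$, then (1) follows from $d/(m+1)\le8ed/v$ and $v\ge1$. Assume from now on that $v\ge8em$.

**Reduction to a prior.** Fix the inputs $x_1,\dots,x_N$, which the selector knows. There are finitely many labelings and finitely many deterministic selectors for these inputs. By the minimax theorem, it suffices to find a selector with average risk at most the right side of (1) for each finitely supported prior $\mu$ on $\mathcal H$.

Put $\rho(i,i')=\mu\{h:h(x_i)\ne h(x_{i'})\}$. Select the $k$ test indices closest to $S$, and give each the label of a nearest training index. Break ties without looking at labels. Let $r(S)\le1$ be the largest of these $k$ distances. The selected indices and their neighbors do not depend on $h^\star$, so the average risk is at most $\mathbb E\,r(S)$.

**Bounding the distance.** Fix $\gamma\in(0,1]$. Split $[N]$ into $J\le(A/\gamma)^D$ parts of diameter at most $\gamma$, and put $K=m+k$. If $r(S)>\gamma$, then the parts that meet $S$ contain fewer than $K$ indices in total.

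We count the ordered samples with this property that meet exactly $\ell$ parts.

- There are at most $\binom m\ell$ choices for the positions at which a new part is visited.
- There are at most $J^\ell$ choices for those parts.
- Their sizes sum to less than $K$, so there are at most $(K/\ell)^\ell\le e^m(K/m)^\ell$ choices for the indices at these positions.
- Each other position has at most $K$ choices.

There are at least $u^m$ ordered samples in all, and $K/m\le2\lceil k/m\rceil$. Hence
$$\mathbb P\{r(S)>\gamma\}\le\Big(\frac{eK}{mu}\Big)^m\sum_{\ell}\binom m\ell J^\ell m^{m-\ell}\le\Big(\frac{2e(J+m)}v\Big)^m\le\Big(\frac{4eJ}v\Big)^m+\Big(\frac{4em}v\Big)^m.$$
The last term is at most $(4em/v)2^{1-m}\le4e/v$. With $\gamma_0=A(4e/v)^{1/D}$, the preceding term is at most $(\gamma_0/\gamma)^{Dm}$. Since $Dm\ge2$,
$$\mathbb E\,r(S)\le\gamma_0+\int_{\gamma_0}^\infty(\gamma_0/\gamma)^{2}\,d\gamma+\frac{4e}v=2\gamma_0+\frac{4e}v.$$
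This proves (1). ∎

## Appendix B. Proofs of lower bounds for transductive selection

### B.1 A covering criterion

Put $V=\lceil4v\rceil\le5v$. Let $A_1,\dots,A_V\subseteq[n]$ and $I\subseteq[V]$, and write $U=\bigcup_{i\in I}A_i$. Call the sequence *$\beta$-good for $I$* if
$$|A_i|\le\frac n{m+2}\ \text{ for all }i,\qquad|A_i\setminus U|\ge\beta n\ \text{ for all }i\notin I.$$

**Lemma 7.** *Let $\mathcal H$ be a direct sum, and let $A_1,\dots,A_V$ be random subsets of $[n]$. Suppose that for every $I$ with $|I|\le m$, the following holds with probability at least $1/2$: the sets belong to one component of $\mathcal H$ with ground set $[n]$, and they are $\beta$-good for $I$. Then $\mathcal M_{m,u,k}(\mathcal H)\ge\beta/4$.*

**Proof.** Let $w=1+\lfloor k/(2m)\rfloor$. Then $2w\ge\lceil k/m\rceil$, so $Vw\ge2u\ge N$. Divide $[N]$ into $V$ groups of size at most $w$, some possibly empty. Give every index in group $i$ the input $A_i$.

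Let $I(S)$ be the set of groups that meet $S$. By averaging, we can fix sets in one component that are $\beta$-good for $I(S)$ with probability at least $1/2$ over $S$. Let $h^\star=h_y$, with $y$ uniform in $[n]$.

Fix such an $S$ and the selector's internal randomness. For every $y\notin U$ the training labels are all zero, so the selector's output is the same. At most $m(w-1)\le k/2$ test indices lie in groups from $I(S)$. At least $k/2$ selected indices therefore lie in other groups.

Consider one of them, with input $A_i$. Among the values $y\notin U$, the label $0$ is wrong for $|A_i\setminus U|\ge\beta n$ values. The label $1$ is wrong for
$$n-|U\cup A_i|\ge\frac n{m+2}\ge|A_i|\ge\beta n$$
values. The expected loss given this $S$ is thus at least $\beta/2$, and the lemma follows. ∎

### B.2 Proof of Theorem 2

Let $z=\max\{2m,(5v)^{1/D}\}$, and let $q$ be a power of two in $[z,2z)$. The projective space has $n=(q^{D+1}-1)/(q-1)\ge V$ points, and equally many hyperplanes. Choose $V$ distinct points, and let $A_i$ be the set of hyperplanes through the $i$th. Then
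$$\frac n{q+1}\le|A_i|\le\frac nq,\qquad|A_i\cap A_{i'}|\le\frac{|A_i|}q\quad(i\ne i').$$
Since $q\ge2m\ge m+2$, the sequence is $\frac1{2(q+1)}$-good for every $I$ with $|I|\le m$. Finally, $q+1\le11/\Lambda_D$, so Lemma 7 gives the claim. ∎

### B.3 Proof of Theorem 3, Statement 1

Take $t$, $D$ and the family $\mathcal F$ from Theorem 6, with $n=\lceil C(m^tv)^{1/D}\rceil$ and $C$ large in terms of $d$. Since $t\ge D$, we have $n\ge Cm$, and so $t\le n/(m+2)$.

Draw $A_1,\dots,A_V$ independently and uniformly from $\mathcal F$, and fix $I$ with $|I|\le m$. The set $U$ has at most $tm$ elements, so it contains at most $(tm)^t$ members of $\mathcal F$. Hence
$$\mathbb P\{A_i\subseteq U\text{ for some }i\notin I\}\le\frac{5v(tm)^t}{cn^D}\le\frac12.$$
Lemma 7 applies with $\beta=1/n$. Since $t\le Q$, the statement follows with $1+\eta_d=Q/D$. ∎

### B.4 Proof of Theorem 3, Statement 2

Let $p=1/(4m)$, $\lambda=\lceil11\ln(8V)\rceil$ and $n=\lambda/p$. Put each element of $[n]$ in each $A_i$ independently with probability $p$. Fix $I$ with $|I|\le m$.

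The variable $|A_i|$ is binomial with mean $\lambda$. For $i\notin I$, the variable $|A_i\setminus U|$ is binomial with mean at least $3\lambda/4$. Chernoff's bounds give
$$\mathbb P\{|A_i|>2\lambda\}\le e^{-\lambda/3},\qquad\mathbb P\{|A_i\setminus U|<\lambda/4\}\le e^{-3\lambda/32}.$$
Note that $2\lambda\le n/(m+2)$ and $\lambda/4=n/(16m)$. The sequence is therefore $\frac1{16m}$-good for $I$, except with probability at most $2Ve^{-\lambda/11}\le1/4$.

If the family is not $d$-free, then some $d+1$ of the sets have a witness in each inner cell, and these witnesses are distinct. By a union bound, this has probability at most
$$V^{d+1}\prod_{\sigma\ne\emptyset}np^{|\sigma|}=V^{d+1}\lambda^{Q-1}p^{(d-1)2^d+1},$$
where we used $\sum_{\sigma\neq\emptyset}(|\sigma|-1)=(d+1)2^d-(Q-1)$. For $v\le m^a$ and large $m$, this is at most $1/4$. Lemma 7 completes the proof. ∎

### B.5 Proof of Theorem 3, Statement 3

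Fix an even integer $t\ge24/\eta$. Put $n=\lceil C\Lambda_3^{-1-\eta}\rceil$, with $C$ large in terms of $\eta$ and $t$. Take the family $\mathcal F$ from Fact 5. Three $t$-sets with all seven inner cells nonempty have a union of size at most $3t-5$, so $\mathcal F$ is $2$-free.

Three members sharing three points would have a union of size at most $3t-6$. Each triple of points therefore lies in at most two members. Consequently, each member shares three or more points with at most $\binom t3$ others. By greedily keeping a constant fraction of $\mathcal F$, we may assume that any two members share at most two points. We still have $n^{3-o(1)}\le|\mathcal F|\le n^3$, and each member meets at most $tn^2$ others.

Put $\theta=tn^2/(|\mathcal F|-1)$. We have $v\le n^{3/(1+\eta)}$ and $m\le n^{1-\eta/2}$. For large $C$, it follows that
$$|\mathcal F|\ge V,\qquad m\theta\le n^{-\eta/3},\qquad t\le\frac n{m+2}.$$

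Draw $A_1,\dots,A_V$ from $\mathcal F$ uniformly without replacement. Fix $I$ with $|I|\le m$, and fix $i\notin I$. If $A_i\subseteq U$, then at least $t/2$ of the sets indexed by $I$ meet $A_i$. This has probability at most
$$(m\theta)^{t/2}\le n^{-\eta t/6}\le n^{-4}.$$
A union bound over the at most $n^3$ values of $i$ shows that Lemma 7 applies with $\beta=1/n$. ∎

## Appendix C. Proof of the lower bound for supervised selection

We prove Theorem 4. The class $\mathcal H_d$ contains every component of $\mathcal P_2$, so it suffices to treat $\mathcal P_D$.

**The population.** Take a prime $q\ge N$, and work in the affine part $\mathbb F_q^D$ of the projective space. Fix distinct $\tau_1,\dots,\tau_N\in\mathbb F_q$. Independently draw uniform $a,b\in\mathbb F_q^D$ and Bernoulli variables $B_1,\dots,B_N$ of mean $p=1/(2m)$. Set $X_i=a+\tau_ib$ if $B_i=1$. Otherwise, let $X_i$ be an independent uniform point.

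Let $h^\star$ be an affine hyperplane containing $a+\mathbb F_qb$, chosen as a function of $(a,b)$. It exists because $D\ge2$. With probability at least $1-N/q$, we have $h^\star(X_i)=B_i$ for all $i$. We may therefore use the $B_i$ as labels, changing the expected loss by at most $N/q$.

**Conditioning on the training set.** With probability at least $1/2$, all training indices have $B_i=0$. Condition on this event, on $S$, on the training inputs, and on the selector's internal randomness. This fixes the classifier $f$ and the score. It does not change the law of $a$, $b$ or the test examples.

Break ties using independent uniform variables $\xi_i\in[0,1]$, and put $W_i=(X_i,\xi_i)$. Given all the $B_i$, any two test inputs are independent and uniform. Thus $W_i$ is independent of $B_i$, and $W_{i'}$ is independent of $(W_i,B_i)$ for $i'\ne i$.

**Counting mistakes.** Order $\mathbb F_q^D\times[0,1]$ first by score and then by the second coordinate. Let $T$ be the top portion of this order with measure $\theta=k/(2u)$. For each test index $i$,
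$$\mathbb P\{W_i\in T,\ f(X_i)\ne B_i\}\ge\theta p.$$
Given this event, the expected number of other test points in $T$ is at most $k/2$. By Markov's inequality, with probability at least $1/2$ there are fewer than $k$ of them, and then $i$ is selected.

The conditional expected loss is therefore at least $u\theta p/(2k)=p/4$. Removing the conditioning gives
$$\mathcal M^{\rm SL}_{m,u,k}(\mathcal P_D)\ge\frac p8-\frac Nq.$$
Letting $q\to\infty$ proves the theorem. ∎

## Appendix D. Proof of Theorem 6

Set
$$Q=2^{d+1},\qquad j=\lfloor\log_2(d+1)\rfloor,\qquad t=\Big\lfloor\Big(1-\frac{\ln j}j\Big)Q\Big\rfloor,\qquad D=t-\frac{2Q}j.$$
For large $d$ we have $t\ge j$ and $D>0$, and $D$ has the stated size.

**The forbidden hypergraph.** Let $\Gamma$ be the $j$-uniform hypergraph whose vertices are the $Q-1$ nonempty subsets of $\{0,\dots,d\}$. A collection of $j$ distinct subsets is an edge if they have a common element.

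Choose $j$ subsets of $\{0,\dots,d\}$ independently and uniformly. They have a common element with probability $1-(1-2^{-j})^{d+1}\ge1-1/e$. They fail to be distinct with probability at most $j^2/Q$. For large $d$, the number of edges therefore satisfies
$$e(\Gamma)\ge\frac{Q^j}{2\,j!}.$$

Let $G$ be any $j$-uniform hypergraph. A *clique* of $G$ is a vertex set all of whose $j$-subsets are edges. Suppose that cliques $A_0,\dots,A_d$ have all inner cells nonempty, and pick a vertex $y_\sigma$ in each cell $\sigma$. These vertices are distinct. If $\sigma_1,\dots,\sigma_j$ all contain $i$, then $y_{\sigma_1},\dots,y_{\sigma_j}$ lie in $A_i$ and so form an edge. Thus $G$ contains a copy of $\Gamma$.

It follows that if $G$ contains no copy of $\Gamma$, then its $t$-cliques form a $d$-free family.

**The random hypergraph.** Let $G$ contain each $j$-subset of $[n]$ independently with probability $n^{-\gamma}$, where $\gamma=2\,j!\,Q^{1-j}$. Then
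$$\gamma\,e(\Gamma)\ge Q.\tag{2}$$
Also $(t/Q)^j\le1/j$. Since $D>0$, for $0\le i\le t$ we obtain
$$\gamma\binom ij\le2Q\Big(\frac iQ\Big)^j\le\frac{2Q}j\cdot\frac it\le i.\tag{3}$$
By (3) with $i=t$, a fixed $t$-set $T$ is a clique with probability at least $n^{-2Q/j}$.

Condition on $T$ being a clique. The $j$-sets not contained in $T$ remain independent. Consider the injections of the vertices of $\Gamma$ into $[n]$ that send exactly $i$ vertices into $T$. There are $O_d(n^{Q-1-i})$ of them. Each sends at most $\binom ij$ edges inside $T$. By (2) and (3), each gives a copy of $\Gamma$ with conditional probability at most
$$n^{-\gamma\left(e(\Gamma)-\binom ij\right)}\le n^{-Q+i}.$$
Summing over $i$, the conditional probability that $G$ contains $\Gamma$ is $O_d(1/n)$. For large $n$ it is at most $1/2$.

Finally, summing over $T$ gives
$$\mathbb E\big[\#\{t\text{-cliques of }G\}\cdot\mathbb 1\{G\text{ contains no }\Gamma\}\big]\ge\frac12\binom nt n^{-2Q/j}\ge cn^D.$$
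Some $G$ without a copy of $\Gamma$ therefore has at least $cn^D$ cliques of size $t$. They form the required family. ∎

## Appendix E. Auxiliary results

**Fact 1** (Haussler, Littlestone and Warmuth, 1994). For a class of VC dimension at most $d$, there is a supervised learning rule with the following property. In any realizable sequence of $m+1$ examples, at most $d$ are misclassified when the rule is trained on the other $m$.

**Fact 2** (Assouad, 1983). A class of VC dimension at most $d$ has dual VC dimension at most $2^{d+1}-1$.

**Fact 3** (Keevash, Leader, Long and Wagner, 2019). There is an absolute constant $C_0$ such that any family of at least $C_0n^3$ subsets of $[n]$ contains three sets forming a full Venn diagram. Equivalently, $\pi^*(n)<C_0n^3$ for every class of VC dimension at most $2$.

**Fact 4** (Haussler, 1995; for shatter functions, Matoušek, 1999, Chapter 5). Suppose that $\mathcal H$ has dual VC dimension at most $D$, where $D\ge1$, or that $D>1$ and $\pi^*(n)\le C_0n^D$ for all $n$. Let $\mu$ be a finitely supported distribution on $\mathcal H$, and put $\rho(x,x')=\mu\{h:h(x)\ne h(x')\}$. For every $\gamma\in(0,1]$, any set of inputs with pairwise distances greater than $\gamma/2$ has at most $(A/\gamma)^D$ elements. Here $A$ depends only on $D$ and, in the second case, on $C_0$. Taking a maximal such set splits $\mathcal X$ into at most $(A/\gamma)^D$ parts of diameter at most $\gamma$.
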